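# The Optimal Convergence Rate of Marginal Variances in Gaussian Message Passing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed linear Gaussian estimation, the information matrices of Gaussian belief propagation (BP) converge exponentially fast, but on loopy networks their limit generally gives the wrong marginal variances. This paper determines how fast any message passing algorithm can approach the correct ones. Let $\kappa$ bound the ratio of posterior to prior precision. We show that the smallest worst-case relative error attainable with $\ell$ bits per link is, for large $\ell$, of order $\kappa^{1/4}\ell^{-1/2}$ up to a factor $\sqrt{\log\kappa}$. The lower bound allows randomization, unlimited local computation and full knowledge of the topology. In the worst case, therefore, no correction of BP beats Monte Carlo sampling by more than a logarithmic factor. The proof shows that, in high dimension, what two agents know privately is free, in the sense of free probability, over what they can cheaply make public.

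## 1. Introduction

In distributed estimation from linear Gaussian measurements, every node needs an estimate of its own unknown and the variance of that estimate. Gaussian BP is designed to supply both through small messages between neighbors. Du, Ma, Wu, Kar and Moura [1], [2] proved that its information matrices converge on every network, and that they enter any neighborhood of their limit at a geometric rate. The fixed points have since been studied in depth [3].

On a network with loops, however, BP is exact only for the means [4], [5]. Many corrections of the variances exist, including linear response [6], feedback message passing [7] and enlarged neighborhoods [8]. To become exact, they need an amount of communication that grows with the network. Sampling [9] avoids this, but its error decays only as the inverse square root of the number of samples. This leaves a basic question: can some algorithm with small messages converge quickly to the *true* variances?

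In this paper we answer the question for all algorithms. For small $\varepsilon$, relative accuracy $\varepsilon$ costs

$$\sqrt\kappa/\varepsilon^2\quad\text{bits per link,}$$

up to a factor $\log\kappa$ in either direction. Chebyshev iteration computes the means in $O(\sqrt\kappa\log(1/\varepsilon))$ rounds, so the variances cost about as much as $\varepsilon^{-2}$ separate computations of the mean. It is observed in [1] that the BP information matrices can be computed offline and reused. We also prove that no offline phase between two agents substantially reduces the worst-case cost of later linear solves, unless it costs nearly as much as sending the whole model.

Note that earlier lower bounds concern one parameter at a time, or restricted algorithms. Luo and Tsitsiklis [10] treated exact algebraic computation of an entry of an inverse. The factor $\varepsilon^{-2}$ is familiar from the gap-Hamming problem [11]. The factor $\sqrt\kappa$ is known for a single linear system under a span assumption [12] and for matrix-vector queries [13]. Bounds without structural assumptions, and their dependence on $\kappa$, are raised as open questions in [12], [14]. Our main task is to show that the two factors multiply, whatever the messages contain.

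## 2. Computation Model

We use the model of [1]. Consider a connected network with nodes $1,\dots,M$, and let $\mathcal I(n)$ be the set of neighbors of $n$. Node $n$ has an unknown $x_n$ and observes

$$y_n=\sum_{i\in\{n\}\cup\mathcal I(n)}A_{n,i}x_i+z_n .$$

After local rescaling, all $x_i$ and $z_n$ are independent standard Gaussians. The posterior information matrix and the marginal variances are

$$J=I+A^TA,\qquad P_i=(J^{-1})_{ii}.$$

We consider all models, of all sizes, with $\|J\|\le\kappa$. The variables are scalar, and $A_{n,i}$ is known to both $n$ and $i$. Vector variables are discussed after Lemma 1. The variances do not depend on the observations, so we set $y=0$.

An *algorithm* runs in synchronous rounds. The nodes know $\kappa$ and the graph, and they share a random seed. These data determine the number of rounds and a prefix-free binary code for each directed link and round. In each round, every node sends a codeword to each neighbor. At the end, node $i$ outputs $\hat P_i$. Messages and outputs are arbitrary measurable functions of what the node knows.

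The algorithm has *load* $\ell$ if, for every model, the expected total number of bits on each link is at most $\ell$. Define

$$\varepsilon^*(\ell,\kappa)=\inf_{\text{algorithms of load }\ell}\ \ \sup_{\text{models},\ i}\ \mathbb E\,\big|\hat P_i/P_i-1\big| .$$

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for every $\kappa\ge2$ and all $\ell\ge\ell_0(\kappa)$,*

$$\frac{c}{\sqrt{\log\kappa}}\cdot\frac{\kappa^{1/4}}{\sqrt\ell}\ \le\ \varepsilon^*(\ell,\kappa)\ \le\ C\sqrt{\log\kappa}\cdot\frac{\kappa^{1/4}}{\sqrt\ell}.$$

*The upper bound holds for all $\ell\ge1$.*

The function $\varepsilon^*$ is nonincreasing in $\ell$ and nondecreasing in $\kappa$. The case $\kappa=2$ therefore gives $\varepsilon^*(\ell,\kappa)\ge c/\sqrt\ell$ for all $\ell\ge1$ and $\kappa\ge2$.

Below, $c$ and $C$ are positive absolute constants that may change from line to line. We write $\|\cdot\|$ for the operator or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $H$ for entropy in nats. For random $k\times k$ matrices, $\operatorname{tr}=k^{-1}\operatorname{Tr}$ and $\|B\|_p=(\mathbb E\operatorname{tr}|B|^p)^{1/p}$.

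## 3. Convergence of Marginal Variances

We first give the algorithm. Sections 3.2 and 3.3 prove a lower bound for two agents, and Sections 3.4 and 3.5 apply it.

### 3.1 An achievable rate

We combine sampling by local perturbations [9] with a randomly truncated Chebyshev series, as in [15], and unbiased rounding.

**Lemma 1.** *There is an algorithm of load $O(\sqrt\kappa\log\kappa)$ whose outputs satisfy $\mathbb E\hat P_i=P_i$ and $\mathbb E\hat P_i^2\le CP_i^2$.*

*Proof.* Put $Z=I-A^TA/\kappa$, so that $0\preceq Z\preceq I$. Define $q\in(0,1)$ by $(1-q)^2=2q/\kappa$, and let $p=\sqrt q$. Then $1-q\asymp\kappa^{-1/2}$ and $1-2qZ+q^2=(1-q)^2J$.

With $U_t$ the Chebyshev polynomials of the second kind, set

$$\phi_T=(1-q)^2\sum_{t=0}^Tp^tU_t(Z).$$

Draw $T$ from the shared seed with $\Pr(T\ge t)=p^t$. The generating function of the $U_t$ gives $\mathbb E\phi_T=J^{-1}$.

For $z=\cos\theta\in[0,1]$,

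$$(1-2pz+p^2)\sum_{t\le T}p^tU_t(z)=1-p^{T+1}\big(U_{T+1}(z)-pU_T(z)\big).$$

The right side is at most $4$ in absolute value, because $|U_{T+1}-U_T|\le1/\cos(\theta/2)\le\sqrt2$ and $|U_T|\le T+1$. Also $1-2pZ+p^2\succeq\frac14(1-q)^2J$. Hence

$$|\phi_T|\preceq16J^{-1}\quad\text{for every }T.\tag{1}$$

The nodes draw vectors $\xi,\xi'$ of independent signs and form $\zeta=\xi+A^T\xi'$, which has covariance $J$. This takes two bits per link. Let $R$ round each coordinate to $\kappa^{-1}\mathbb Z$, independently and without bias. Starting from $w_{-1}=0$ and $w_0=\zeta$, the nodes compute

$$w_{t+1}=2w_t-\tfrac2\kappa A^TR\big(AR(w_t)\big)-w_{t-1},\qquad \hat s=(1-q)^2\sum_{t\le T}p^tw_t .$$

In each step, a node sends two rounded numbers to all of its neighbors.

If $e_t,e_t'$ are the two rounding errors, then $w_{t+1}=2Zw_t-w_{t-1}+d_t$ with $d_t=-\frac2\kappa(A^TAe_t+A^Te_t')$. Therefore

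$$w_t=U_t(Z)\zeta+\sum_{j<t}U_{t-1-j}(Z)d_j,\qquad \hat s=\phi_T\zeta+\sum_{j<T}p^{j+1}\phi_{T-1-j}d_j.\tag{2}$$

In particular, $\mathbb E[\hat s\mid\zeta]=J^{-1}\zeta$.

Condition on $T$. By (1), $(\phi_T\zeta)_i$ is a sum of independent signs with variance at most $256P_i$. The rest of $\hat s_i$ is a martingale in the individual rounding errors. Its increments have deterministic bounds whose squares sum to at most $C\kappa^{-2}/(1-q)$, and this is at most $CP_i$ since $P_i\ge1/\kappa$. The inequalities of Khintchine and Azuma give $\mathbb E\hat s_i^4\le CP_i^2$.

Compute $\hat s'$ from the same $\zeta$ with fresh $T$ and fresh roundings, and output $\hat P_i=\hat s_i\hat s_i'$. This has the stated moments.

By (2), the integers sent in step $t$ have second moments polynomial in $\kappa$ and $t+1$. An Elias code uses $O(\log(\kappa(t+1)))$ expected bits for each. The load is thus $O\big(\sum_tp^t\log(\kappa(t+1))\big)=O(\sqrt\kappa\log\kappa)$. ∎

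Averaging independent repetitions proves the upper bound in Theorem 1. If $\ell$ is too small for one repetition, the output $0$ suffices. For variables and observations of dimension at most $D$, the same algorithm runs coordinatewise with $D$ times the load, and products of coordinates of $\hat s$ and $\hat s'$ estimate each local covariance matrix.

### 3.2 What a transcript reveals

Let two agents hold independent inputs $\omega_1\in\Omega_1$ and $\omega_2\in\Omega_2$ from standard probability spaces.

**Definition 1.** A *transcript* is a discrete random variable on $\Omega_1\times\Omega_2$ whose level sets are rectangles $S_1\times S_2$.

The message sequence of a deterministic protocol is a transcript, and its entropy is at most its expected length. Given a transcript, the inputs remain independent.

Let $X(\omega_1)$ and $Y(\omega_2)$ be Haar distributed on $SO(k)$. For $0<\rho<1$, put

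$$K=K_\rho=\sum_{t\in\mathbb Z}\rho^{|t|}(XY)^t=U+U^T-I,\qquad U=(I-\rho XY)^{-1},\qquad m=\frac{1+\rho}{1-\rho}.$$

The eigenvalues of $XY$ equidistribute on the circle. Thus, with limits in probability as $k\to\infty$,

$$0\prec K\preceq mI,\qquad \operatorname{tr}K\to1,\qquad \operatorname{tr}K^2\to\frac{1+\rho^2}{1-\rho^2}\ge\frac m2.\tag{3}$$

A multiple of $K$ will be a posterior covariance matrix, with $m\asymp\sqrt\kappa$. Most of its trace lies in a subspace of dimension $O(k/m)$, which is described by $O(k^2/m)$ numbers. The next theorem shows that finding this subspace nevertheless takes almost $k^2$ bits.

**Theorem 2.** *For each $\eta\in(0,1)$ there is $c_\eta>0$ with the following property. For every $\rho$ and all $k\ge k_0(\eta,\rho)$, every transcript $\Pi$ with $H(\Pi)\le c_\eta k^2/\log(2m)$ satisfies*

$$\big\|\mathbb E[K\mid\Pi]-I\big\|_1\le\eta .$$

We use four published results.

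**F1** (Talagrand's inequality on $SO(k)$, from its Ricci curvature $(k-2)/4$ [16], [17]). Let $X$ be Haar on $SO(k)$, $k\ge3$, and let $W$ be a discrete random variable. Using an auxiliary uniform variable, one can construct a Haar matrix $X_0$, independent of $W$, with $\mathbb E\|X-X_0\|_F^2\le8H(W)/(k-2)$. This is the transport inequality applied to each conditional law of $X$.

**F2** [18]. A Haar orthogonal matrix is asymptotically a Haar unitary, $*$-free from any fixed number of deterministic matrices of bounded norm. The same holds on $SO(k)$, whose moments of degree below $k$ agree with those of $O(k)$. By passing to subsequences, the error in each moment is uniform over the deterministic matrices.

**F3** [19]. If $u$ is a Haar unitary $*$-free from $b$, then $\|(ub)^n\|\le(n+1)\|b\|\,\|b\|_2^{n-1}$ for $n\ge1$.

**F4** [20]. A holomorphic map from the open unit ball of a complex Banach space into a concentric ball of radius less than one has a unique fixed point, and its iterates converge to that point.

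We now pass to the limit of large $k$. Fix transcripts $\Pi_k$ with $H(\Pi_k)\le\delta k^2$ along a sequence $k\to\infty$, and a free ultrafilter on that sequence. Let $\mathcal M$ be the tracial ultraproduct of the algebras of bounded complex $k\times k$ random matrices on $\Omega_1\times\Omega_2\times[0,1]$. Its elements are uniformly bounded sequences $(B_k)$, identified when $\lim\|B_k-B_k'\|_2=0$. It is a von Neumann algebra with trace $\tau=\lim\mathbb E\operatorname{tr}$. We keep the letters $X,Y,K$ for the corresponding elements.

Call a sequence of transcripts $W=(W_k)$ *admissible* if $W_k$ refines $\Pi_k$ and $H(W_k\mid\Pi_k)=o(k^2)$. Let $\mathcal B_W$ consist of the elements represented by functions of $W_k$. Let $\mathcal A_{j,W}$ consist of those represented by functions of $(W_k,\omega_j)$. Taking unions over admissible $W$, set

$$\mathcal B=\bigcup_W\mathcal B_W,\qquad\mathcal A_j=\bigcup_W\mathcal A_{j,W}\quad(j=1,2).$$

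Given countably many admissible sequences, join the first $n(k)$ of them at index $k$. If $n(k)\to\infty$ slowly enough, the result is admissible and eventually refines each of them. Hence the unions are $*$-algebras with $\|\cdot\|_2$-closed unit balls, and so are von Neumann algebras.

We have $\mathcal B\subset\mathcal A_1\cap\mathcal A_2$, $X\in\mathcal A_1$ and $Y\in\mathcal A_2$. Let $\mathsf E:\mathcal M\to\mathcal B$ be the trace-preserving conditional expectation, and call $f$ *centered* if $\mathsf Ef=0$.

**Lemma 2.** *The algebras $\mathcal A_1$ and $\mathcal A_2$ are free with amalgamation over $\mathcal B$. That is, every product of centered elements taken alternately from $\mathcal A_1$ and $\mathcal A_2$ is centered.*

The proof reveals extra information to remove directions of large variance, an idea related to the clean-up steps of [21]. That small covariance leads to freeness is the theme of [22] for Gaussian matrices.

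*Proof.* We start with a partition argument. Let $\mathbf z$ be a real random vector with finitely many values, and let $\lambda>0$. Among the partitions $V$ of its range, choose one that maximizes

$$\mathbb E\|\mathbb E[\mathbf z\mid V]\|^2-\lambda H(V).$$

Comparison with the trivial partition gives $H(V)\le\mathbb E\|\mathbf z\|^2/\lambda$.

Within one cell, take a unit vector $a$ and $t>0$. Let $\pi$ be the conditional probability that $\langle a,\mathbf z-\mathbb E[\mathbf z\mid V]\rangle\ge t$. Split the cell along this event. Per unit mass of the cell, the first term grows by at least $\pi t^2$, and the entropy grows by at most $\pi\log(e/\pi)$. Maximality gives

$$\pi\le e^{1-t^2/\lambda}.\tag{4}$$

Now let $f_1,\dots,f_n\in\mathcal A_1$ and $h_1,\dots,h_n\in\mathcal A_2$ be centered. We claim that $\tau(f_1h_1\cdots f_nh_n)=0$. Choose representatives $F_i,G_i$ over a common admissible $W$, with entries rounded to a grid of mesh $k^{-2}$.

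In each rectangle of $W_k$, apply the partition argument with $\lambda=(\log k)/k$ to the real and imaginary parts of $(F_1,\dots,F_n)$. Do the same separately for $(G_1,\dots,G_n)$. These vectors have squared norm $O(k)$. We obtain a transcript $W_k'$ with $H(W_k'\mid W_k)=O(k^2/\log k)$, so $W'$ is admissible.

The sequence $\mathbb E[F_i\mid W_k']$ represents the projection of $f_i$ onto $\mathcal B_{W'}\subset\mathcal B$, which is zero. We may therefore subtract these conditional means from the $F_i$, and likewise for the $G_i$.

Condition on $W_k'$, and let tildes denote independent copies. Since $\|\tilde F_i\|_F^2=O(k)$, inequality (4) shows that $\operatorname{Tr}(\tilde F_i^*F_i)$ has $L^n$ norm $O(\sqrt{\log k})$. By Hölder's inequality,

$$\big\|\mathbb E[F_1\otimes\cdots\otimes F_n]\big\|_F^2=\mathbb E\prod_i\operatorname{Tr}(\tilde F_i^*F_i)=O\big((\log k)^{n/2}\big),$$

uniformly over the rectangles. The same holds for the $G_i$.

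The two families are conditionally independent. So $\mathbb E\operatorname{Tr}(F_1G_1\cdots F_nG_n)$ is a sum of products of entries of the two tensors, in which each entry occurs exactly once. By Cauchy–Schwarz it is $O((\log k)^{n/2})$. Division by $k$ proves the claim.

Consider next an alternating product of odd length at least three, say $f_1h_1\cdots h_{n-1}f_n$. Use cyclicity of $\tau$, and split $f_nf_1$ into its centered part and $\mathsf E(f_nf_1)$. The first part gives a product of even length. The second is absorbed into $h_1$ and gives a shorter product of odd length. By induction, all alternating centered products have trace zero.

Finally, any $b\in\mathcal B$ can be absorbed into the first factor. These products are therefore orthogonal to $\mathcal B$. ∎

### 3.3 Effective messages

We replace each agent by an effective public matrix, much as a BP message replaces a subtree. This is the subordination method of free probability [23], [24], and we derive the form that we need.

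For complex $|r|<1$ and $\beta\in\mathcal B$ with $\|\beta\|\le1$, put $S=(1-rX\beta)^{-1}$. Since $\operatorname{Re}S\succeq\frac12$, the element $\mathsf ES$ is invertible. Define

$$\alpha=\mathcal F_X(\beta)=(\mathsf ES)^{-1}\mathsf E[rSX],\qquad f=S(rX-\alpha).$$

Then $f\in\mathcal A_1$ is centered, and

$$\alpha+f=rX(1+\beta f).\tag{5}$$

Define $\mathcal F_Y$ in the same way.

**Property 1.**

**P 1.1:** $\alpha^*\alpha+\mathsf E[f^*(1-|r|^2\beta^*\beta)f]=|r|^2$. In particular, $\|\alpha\|\le|r|$.

**P 1.2:** The equations $\alpha=\mathcal F_X(\beta)$ and $\beta=\mathcal F_Y(\alpha)$ have a unique solution $(\alpha(r),\beta(r))$ in contractions, and it is holomorphic in $r$.

**P 1.3:** $\mathsf E(1-r^2XY)^{-1}=(1-\alpha(r)\beta(r))^{-1}$.

*Proof.* For P 1.1, multiply each side of (5) on the left by its adjoint and apply $\mathsf E$. The cross terms vanish, and $X^*X=1$.

By P 1.1, F4 applies to $\mathcal F_Y\circ\mathcal F_X$. The iterates started at $0$ are holomorphic in $r$ and uniformly bounded, so their limit is holomorphic. This proves P 1.2.

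At the fixed point we also have $\beta+h=rY(1+\alpha h)$ with $h\in\mathcal A_2$ centered. For small $|r|$, both $\|f\|$ and $\|h\|$ are less than one. Put

$$\sigma=(1-\alpha\beta)^{-1},\qquad a=(1-fh)^{-1}(1+f\beta)\sigma,\qquad b=\beta\sigma+ha,$$

so that $a=\sigma+fb$. Then

$$rY(1+\alpha h)a=(\beta+h)a=(1+\beta f)b,$$

$$rX(1+\beta f)b=(\alpha+f)b=(1+\alpha h)a-1.$$

Consequently,

$$(1-r^2XY)^{-1}=(1+\alpha h)\sum_{n\ge0}(fh)^n(1+f\beta)\sigma.$$

By Lemma 2, every term other than $\sigma$ is centered. This gives P 1.3 for small $|r|$, and analytic continuation gives it for all $|r|<1$. ∎

If nothing has been communicated, then $\alpha=\beta=0$. We show that $\alpha$ stays small outside a small subspace, even when $r$ is close to one.

The normalized trace $\operatorname{tr}$, taken without expectation, maps $\mathcal M$ into its center and preserves each $\mathcal B_W$. For $t\ge0$, define

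$$n_t(b)=\operatorname{tr}\mathbf 1_{(t,\infty)}(|b|),\qquad N_t(b)=\tau\big(\min\{n_t(b),\tfrac13\}\big),\qquad\operatorname{rk}b=\tau(n_0(b)).$$

Thus $n_t(b)$ is the fraction of singular values above $t$. We use the standard inequalities

$$n_{s+t}(a+b)\le n_s(a)+n_t(b),\qquad n_0(ab)\le\min\{n_0(a),n_0(b)\},\qquad |\tau(b)|\le\|b\|_2\sqrt{\operatorname{rk}b}.$$

**Lemma 3.** *Let $0<r<1$, let $\beta\in\mathcal B$ be a contraction, and let $\alpha=\mathcal F_X(\beta)$. For every $t>0$,*

$$N_t(\alpha)\le N_{1/2}(\beta)+C\delta/t^2.$$

*The same holds for $\mathcal F_Y$.*

It is essential that $C$ does not depend on $r$, and that the coefficient of $N_{1/2}(\beta)$ is exactly one.

*Proof.* Let $z$ be the central projection on which $n_{1/2}(\beta)\le\frac13$. On $1-z$, the truncated count for $\beta$ already has the largest possible value $\frac13$. We may therefore work in $z\mathcal M$, with the restriction of $\tau$. There $\operatorname{tr}|\beta|^2\le\frac13+\frac23\cdot\frac14=\frac12$.

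Put $p=\mathbf 1_{[0,1/2]}(|\beta|)$ and $\psi=p\alpha$. Splitting $\alpha=(1-p)\alpha+\psi$ gives

$$n_t(\alpha)\le n_{1/2}(\beta)+t^{-2}\operatorname{tr}|\psi|^2.$$

It remains to prove $\|\psi\|_2^2\le C\delta$. From P 1.1 we have

$$\mathsf E[f^*pf]\preceq\tfrac43.\tag{6}$$

Choose an admissible $W$ with $\alpha,\beta\in\mathcal B_W$. By F1, there is a Haar matrix $X_0$, independent of $W$, with $\|X-X_0\|_2^2\le8\delta$. Represent $\beta$ by contractions that satisfy $\operatorname{tr}|\beta_k|^2\le\frac12$ pointwise. Conditioning on $W_k$ and applying F2 and F3 gives, for $b\in\mathcal B_W$ and $n\ge0$,

$$\tau\big(b(X_0\beta)^nX_0\big)=0,\qquad\|(X_0\beta)^n\|\le(n+1)2^{-(n-1)/2}.\tag{7}$$

For the norm bound, apply F2 and F3 to each even moment and then let the order of the moment grow.

Thus $S_0=(1-rX_0\beta)^{-1}$ has norm at most $C$, uniformly in $r$. Equation (5) becomes

$$f=f_0+D(1+\beta f),\qquad f_0=S_0(rX_0-\alpha),\qquad D=rS_0(X-X_0),$$

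where $\|f_0\|\le C$ and $\|D\|_2^2\le C\delta$.

Split $D=D_0+D_1$ at the singular value $\frac12$. Then $\|D_0\|\le\frac12$, $\|D_0\|_2^2\le C\delta$ and $\operatorname{rk}D_1\le C\delta$. Solving for $f-f_0$ gives $f=f_0+g_0+g_1$, with

$$g_0=(1-D_0\beta)^{-1}D_0(1+\beta f_0),\qquad g_1=(1-D_0\beta)^{-1}D_1(1+\beta f).$$

Here $\|g_0\|\le C$, $\|g_0\|_2^2\le C\delta$ and $\operatorname{rk}g_1\le C\delta$.

Since $f$ is centered, $\tau(\psi^*f)=0$. Expanding $S_0$ and using (7) gives $\tau(\psi^*f_0)=-\|\psi\|_2^2$. Hence

$$\|\psi\|_2^2=\tau(\psi^*g_0)+\tau(pg_1\psi^*)\le C\sqrt\delta\,\big(\|\psi\|_2+\|pg_1\psi^*\|_2\big).$$

The norm of $g_1$ may be large. However, $g_1=f-f_0-g_0$, so (6) gives

$$\|pg_1\psi^*\|_2\le\|pf\psi^*\|_2+C\|\psi\|_2\le C\|\psi\|_2.$$

Therefore $\|\psi\|_2\le C\sqrt\delta$. ∎

*Proof of Theorem 2.* Put $\delta=c_\eta/\log(2m)$. Suppose that the conclusion fails for transcripts $\Pi_k$ along a sequence $k\to\infty$, and build the algebras above from them.

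Cauchy's estimate bounds the derivatives of $\alpha(r)$ and $\beta(r)$ by $1/(1-r)$. Also $1/(1-\sqrt\rho)\le2m$. We can therefore choose $0=r_0<\dots<r_L=\sqrt\rho$, with $L\le4\log(2m)+1$, such that $\alpha$ and $\beta$ change by at most $\frac14$ in norm between consecutive points.

Let $s_j=\max\{N_{1/4}(\alpha(r_j)),N_{1/4}(\beta(r_j))\}$, so that $s_0=0$. By the choice of the points,

$$N_{1/2}(\alpha(r_{j+1}))\le s_j,\qquad N_{1/2}(\beta(r_{j+1}))\le s_j.$$

Lemma 3 gives $s_{j+1}\le s_j+C\delta$. In the last step, apply it with $t=\eta/20$ instead. For $\alpha=\alpha(\sqrt\rho)$ this yields

$$s:=\tau(n_t(\alpha))\le3N_t(\alpha)\le C\delta(L+t^{-2}).$$

Choose $c_\eta$, depending only on $\eta$, so that $s\le\eta/8$.

Now $\alpha$ is the sum of an element of norm at most $t$ and an element of rank at most $s$. By P 1.3 and the resolvent identity, $\mathsf EK-1$ is the sum of an element of norm at most $4t$ and an element of rank at most $2s$. By (3), $\mathsf EK\succeq0$ and $\tau(\mathsf EK)=1$. Therefore

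$$\|\mathsf EK-1\|_1=2\tau\big((1-\mathsf EK)_+\big)\le8t+4s<\eta.$$

The sequence $\mathbb E[K\mid\Pi_k]$ represents the conditional expectation of $\mathsf EK$ onto $\mathcal B_\Pi$. Conditional expectations contract $\|\cdot\|_1$, so we have a contradiction. ∎

### 3.4 The lower bound on networks

Theorem 2 concerns a whole covariance matrix, whereas the nodes report only diagonal entries. We bridge this gap with two further agents, each of which applies a private rotation.

*Proof of the lower bound in Theorem 1.*

**Step 1: the network.** Take ten blocks $u_1,u_2,u_3,u_4,a_1,a_2,b_1,b_2,v^+,v^-$ of $k$ nodes each. Let $X,Y,O,O'$ be independent Haar matrices in $SO(k)$, and put $\gamma=(\kappa-1)/8$. The noiseless observations of the blocks are $\sqrt\gamma$ times

$$u_1-Xu_2,\qquad u_2-u_3,\qquad u_3-Yu_4,\qquad u_4-u_1,$$

$$a_1-u_1,\qquad a_2-Oa_1,\qquad b_1-u_1,\qquad b_2-O'b_1,\qquad v^\pm-\frac{a_2\pm b_2}{\sqrt2}.$$

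Blocks coupled by a Haar matrix are completely linked. All other links join nodes with the same index. Since $\|I-A/\sqrt\gamma\|=\sqrt3$, we have $\|J\|\le1+(1+\sqrt3)^2\gamma<\kappa$.

Group the blocks into four agents:

$$\{u_1,u_2\},\qquad\{u_3,u_4\},\qquad\{a_1,a_2\},\qquad\{b_1,b_2,v^+,v^-\}.$$

Their private inputs are $X$, $Y$, $O$ and $O'$, respectively. Exactly $6k$ links join different agents, and these links have constant coefficients.

**Step 2: its variances.** Write $\gamma=s/(1-s)^2$, where $\frac1{10}<s<1$. The first four observations have the form $(I-\mathbf S)u$, where $\mathbf S$ is an orthogonal block cyclic shift. This ring alone has covariance

$$\big(I+\gamma|I-\mathbf S|^2\big)^{-1}=\frac{1-s}{1+s}\sum_{t\in\mathbb Z}s^{|t|}\mathbf S^t.\tag{8}$$

Its $u_1$ block is $\frac{1-s}{1+s}K_{s^4}$. With $\Lambda=|I-XY|^2$, we have $K_\rho^{-1}=\big((1-\rho)^2I+\rho\Lambda\big)/(1-\rho^2)$. So the inverse of this block is $\mu_0I+\nu\Lambda$, where

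$$\mu_0=\frac{(1+s)(1+s+s^2+s^3)}{1+s^4}\in[1,8],\qquad\nu=\frac{(1+s)s^4}{(1-s)(1-s^8)}\asymp\kappa .$$

Put $a_3=(v^++v^-)/\sqrt2$ and $b_3=(v^+-v^-)/\sqrt2$. The rest of the model consists of the two branches $u_1,a_1,a_2,a_3$ and $u_1,b_1,b_2,b_3$. After rotating by $O^T$ or $O'^T$, each branch is $k$ copies of a scalar chain.

Eliminating a chain from its end gives effective precisions $\lambda_3=1$ and $\lambda_{j-1}=1+\gamma\lambda_j/(\gamma+\lambda_j)$, all at most $3$. Each branch thus adds a multiple of $I$, at most $3I$, to the precision of $u_1$. Given $u_1$, the vectors $a_3$ and $b_3$ are independent, with means $\theta Ou_1$ and $\theta O'u_1$ and covariance $\sigma^2I$, where

$$\theta=\prod_{j=1}^3\frac{\gamma}{\gamma+\lambda_j}\ge25^{-3},\qquad\sigma^2\le\frac3{\gamma+1}.$$

The marginal precision of $u_1$ is therefore $\mu I+\nu\Lambda$ with $\mu\in[1,14]$. Define $\rho$ by $\rho/(1-\rho)^2=\nu/\mu$, and let $K=K_\rho$. Then

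$$\operatorname{Cov}(u_1)=\frac{K}{\mu m},\qquad m=\sqrt{1+4\nu/\mu}\asymp\sqrt\kappa,\qquad\rho\ge c.$$

All of these scalars depend only on $\kappa$.

Let $o_i,o_i'$ be the $i$th rows of $O,O'$, written as columns. The variances of $v_i^\pm$ are

$$P_i^\pm=\frac{\theta^2}{2\mu m}(o_i\pm o_i')^TK(o_i\pm o_i')+\sigma^2.$$

Hence, for large $k$,

$$P_i^+-P_i^-=\frac{2\theta^2}{\mu m}\,o_i^TKo_i',\qquad\mathbb E(P_i^++P_i^-)\le\frac Cm.\tag{9}$$

**Step 3: fixing the seed and a pair of nodes.** Take an algorithm with load $\ell$ and worst-case error $\varepsilon$. Let $\eta$ be a small absolute constant, to be chosen in Step 4. Put

$$\delta=\min\{\eta,\ c_\eta/\log(2m)\},\qquad k=\lceil18\ell/\delta\rceil.$$

By taking $\ell\ge\ell_0(\kappa)$, we make $k$ as large as needed.

Let $e_i$ be the sum of the relative errors at $v_i^+$ and $v_i^-$. By Markov's inequality, we can fix the seed so that the messages $\Pi$ between the agents satisfy $H(\Pi)\le18k\ell\le\delta k^2$, while $k^{-1}\sum_i\mathbb Ee_i\le6\varepsilon$.

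Given $\Pi$, the four inputs are independent. Apply Theorem 2 with $\omega_2=(Y,O,O')$. It shows that $\bar K=\mathbb E[K\mid\Pi]$ satisfies $\|\bar K-I\|_1\le\eta$.

Let $C_i=\mathbb E[o_io_i^T\mid\Pi]$, let $Q_i$ be its spectral projection for $[0,\frac1{4k}]$, and put $q_i=\mathbb E\operatorname{tr}Q_i$. Take a Haar matrix $O_0$ independent of $\Pi$ as in F1, with rows $o_{0,i}$. Then

$$\mathbb E\|Q_io_{0,i}\|^2=q_i,\qquad\mathbb E\|Q_io_i\|^2\le q_i/4.$$

The triangle inequality gives $q_i\le4\mathbb E\|o_i-o_{0,i}\|^2$, and so $\sum_iq_i\le33\delta k$. Define $C_i',Q_i',q_i'$ in the same way from $O'$.

By Markov's inequality, some index $i$ satisfies $q_i+q_i'\le200\eta$ and $\mathbb Ee_i\le18\varepsilon$. Fix this index, and let $Q$ project onto the sum of the ranges of $Q_i$ and $Q_i'$. Then $Q$ is a function of $\Pi$, and

$$\mathbb E\operatorname{tr}Q\le200\eta,\qquad C_i\succeq\frac{I-Q}{4k},\qquad C_i'\succeq\frac{I-Q}{4k}.\tag{10}$$

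**Step 4: the remaining uncertainty.** Put $\Delta=K-\bar K$. By (3),

$$\|K-I\|_2^2\to\frac{2\rho^2}{1-\rho^2}\ge cm,\qquad\|\bar K-I\|_2^2\le m\|\bar K-I\|_1\le m\eta.$$

Since $(K-I)^2\preceq mK+I$, we also have

$$\|Q(K-I)\|_2^2\le\mathbb E\operatorname{tr}\big(Q(m\bar K+I)\big)\le401m\eta.$$

For a sufficiently small absolute $\eta$, it follows that

$$\|(I-Q)\Delta(I-Q)\|_2\ge\|K-I\|_2-2\|Q(K-I)\|_2-\|\bar K-I\|_2\ge c\sqrt m.$$

Let $\Gamma=\sqrt{k/m}\;o_i^TKo_i'$ and $\mathcal G=\sigma(\Pi,O,O')$. Conditional independence and (10) give

$$\mathbb E\operatorname{Var}(\Gamma\mid\mathcal G)=\frac km\,\mathbb E\operatorname{Tr}(C_i\Delta C_i'\Delta)\ge\frac{\|(I-Q)\Delta(I-Q)\|_2^2}{16m}\ge c.\tag{11}$$

For a uniform unit vector $o$ and a fixed $B\succeq0$,

$$\mathbb E(o^TBo)^2\le3(\operatorname{tr}B)^2.\tag{12}$$

Applying (12) to $o_i'$ and then to $o_i$ gives $\mathbb E\Gamma^4\le9m^{-2}\mathbb E(\operatorname{tr}K^2)^2\le10$ for large $k$.

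**Step 5: comparison with the outputs.** The outputs at $v_i^\pm$ are $\mathcal G$-measurable. Through (9), they give a $\mathcal G$-measurable estimate $\hat\Gamma$ with

$$|\hat\Gamma-\Gamma|\le C\sqrt{k/m}\cdot m(P_i^++P_i^-)\,e_i.$$

By Cauchy–Schwarz and (9), $\mathbb E|\hat\Gamma-\Gamma|^{1/2}\le C(k/m)^{1/4}\varepsilon^{1/2}$.

Let $\tilde\Gamma$ be a conditionally independent copy of $\Gamma$ given $\mathcal G$, and put $V=|\Gamma-\tilde\Gamma|$. Step 4 gives $\mathbb EV^2\ge c$ and $\mathbb EV^4\le C$. Hölder's inequality,

$$\mathbb EV^2\le(\mathbb EV^{1/2})^{4/7}(\mathbb EV^4)^{3/7},$$

then gives $\mathbb EV^{1/2}\ge c$. On the other hand, $\mathbb EV^{1/2}\le2\mathbb E|\hat\Gamma-\Gamma|^{1/2}$. We conclude that

$$\varepsilon\ge c\sqrt{m/k}\ge\frac{c\,\kappa^{1/4}}{\sqrt{\ell\log\kappa}}.\qquad∎$$

The model of [1] asks for nonzero coefficients in both directions of every link. Our bound on $\|J\|$ has slack, so the zero coefficients can be replaced by a common small constant. This changes the variances by an arbitrarily small relative amount, and the lower bound persists.

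The networks above have bounded diameter. Physically, then, the factor $\sqrt\kappa$ is not a propagation delay. It counts information that must cross the links.

### 3.5 Offline computation

Suppose that two agents hold matrices $A_1,A_2$ with $d$ columns, and that $J=I+A_1^TA_1+A_2^TA_2$ has norm at most $\kappa$. They share a random seed and first exchange at most $B_0$ bits offline. A vector $\mathbf h$ is then announced, and they exchange at most $B_1$ further bits. For every input, with probability at least $2/3$, the first agent must output $\hat x$ with $\|\hat x-J^{-1}\mathbf h\|\le\frac12\|J^{-1}\mathbf h\|$.

**Theorem 3.** *There is an absolute $\kappa_0$ such that, for $\kappa\ge\kappa_0$ and all even $d\ge d_0(\kappa)$, every such protocol satisfies*

$$B_0+\frac{d}{\sqrt\kappa}B_1\ge\frac{c\,d^2}{\log\kappa}.$$

*Proof.* Let $d=2k$ and $\gamma=(\kappa-1)/4=s/(1-s)^2$. Take $A_1=\sqrt\gamma\,[I,-X]$ and $A_2=\sqrt\gamma\,[-Y,I]$. Put $\rho=s^2$, so that $\sqrt\kappa/2\le m\le\sqrt\kappa$.

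For $\mathbf h=(\mathbf e_j,0)$, write the solution as $(x_1,x_2)$. By (8) for a ring of two blocks, $x_1$ is a positive multiple of $K\mathbf e_j$. The equation $(1+2\gamma)x_2=\gamma(X^T+Y)x_1$ gives $\|x_2\|\le\|x_1\|$. So the first half of a correct output is within angle $\pi/4$ of $K\mathbf e_j$. With $O(k)$ more bits, the first agent can announce a direction within angle $\pi/3$ of $K\mathbf e_j$.

Run the offline phase once. Then run the online phase, with this announcement, for $j=1,\dots,N$, where $N=\lfloor k/m\rfloor$. Let $Q$ project onto the span of the announced directions, and let $Q_0$ project onto the first $N$ coordinates. By (3) and symmetry, for large $k$,

$$\mathbb E\|QKQ_0\|_F^2\ge\frac23\cdot\frac14\cdot N\,\mathbb E\operatorname{tr}K^2\ge\frac k{13}.\tag{13}$$

Suppose that all of this takes at most $c_\eta k^2/\log(2m)$ bits, with $\eta=1/2000$. Theorem 2, applied for each seed, gives

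$$\mathbb E\|QKQ\|_F^2\le m\,\mathbb E\operatorname{Tr}(QK)\le m(N+\eta k).$$

By rotation invariance, (3) and (12), we have $\mathbb EK_{11}^2\le3+o(1)$ and $\mathbb EK_{12}^2\le(1+o(1))m/k$. Hence $\mathbb E\|Q_0KQ_0\|_F^2\le5k/m$.

Cauchy–Schwarz, applied to $K^{1/2}QK^{1/2}$ and $K^{1/2}Q_0K^{1/2}$, now gives

$$\mathbb E\|QKQ_0\|_F^2\le k\sqrt{5(1/m+\eta)}.$$

This contradicts (13) when $m\ge2000$. Therefore $B_0+N(B_1+Ck)>c_\eta k^2/\log(2m)$. For large $\kappa_0$, the term $CNk$ is less than half of the right side, and the theorem follows. ∎

Thus the agents must either spend nearly $d^2$ bits offline, or spend nearly $d\sqrt\kappa$ bits on each new right-hand side. Up to logarithmic factors, these are the costs of sending the matrix and of running Chebyshev iteration from scratch.

## 4. Conclusion

We have determined the optimal worst-case rate at which message passing can approach the true marginal variances of a distributed linear Gaussian model. It is $\kappa^{1/4}\ell^{-1/2}$, up to a factor $\sqrt{\log\kappa}$. No algorithm with messages of bounded size can therefore combine exact variances with a geometric rate that is uniform over networks.

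Three limitations remain. The logarithmic gap is not closed. The threshold $\ell_0(\kappa)$ comes from a limiting argument and is not explicit. Finally, the degrees in our hard networks grow with $\ell$, so the theorem does not determine the optimal rate under a fixed degree bound.
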